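# On the best possible performance of median networks and order-preserving filters in image analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter is order-preserving if brightening its input never darkens its output. We determine the minimax rate of mean square error over all such filters for piecewise smooth images in $d\ge2$ dimensions. The rate is attained by a fixed network of polynomially many medians of three, with no moment condition on the noise. For separated edges and smoothness of order at most 2 this network is rate-optimal among all estimators, with no logarithmic loss. Smoothness beyond order 2 then brings no gain to any order-preserving filter. When edges may run close together a different exponent appears, accompanied for $d\ge3$ by an unavoidable logarithm. The bounds match for all parameters in the plane. For $d\ge3$ they match except when close edges have smoothness greater than 2.

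*Key words and phrases.* Median smoother, stack filter, comparison principle, minimax rate, edge preservation.

## 1. Introduction

Suppose that an image $T$ is observed in the form

$$Y(x)=T(x)+\varepsilon_x \tag{1.1}$$

at about $N$ points of a $d$-dimensional grid, with independent errors $\varepsilon_x$. For twice differentiable $T$, Koch (1996) obtained the same rate of convergence for the running median as for the local mean. Koch also recalled the reason for the median's popularity in image analysis, namely its reputation for preserving edges. Arias-Castro and Donoho (2009) tested this reputation on planar piecewise Lipschitz images. There the running median and the local mean both have rate $N^{-1/3}$, while two passes of medians give $N^{-3/7}$ when the edges are smooth and separated.

Other methods do much better. For planar images whose pieces and edges are twice differentiable, the benchmark is $N^{-2/3}$ [Korostelev and Tsybakov (1993)]. It is the target of curvelets and their successors [see Candès and Donoho (2004) and the review in Cuvelle-Magar and Mallat (2025)]. Related methods select a window from the data [Polzehl and Spokoiny (2003); for medians, Reiss, Rozenholc and Cuenod (2009)].

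We ask how well any filter made of medians can perform, and whether a filter of the same general kind can perform better. The relevant property is *order preservation*: if $Y\le Y'$ at every pixel, then the outputs satisfy the same inequality. It holds for:

- local means with nonnegative weights, and weighted and iterated medians;
- the stack filters of Wendt, Coyle and Gallagher (1986), and morphological openings and closings;
- anisotropic total variation denoising with a fixed penalty, and monotone schemes for mean curvature motion.

It is inherited by compositions and averages, and it is one of the axioms for image processing of Alvarez, Guichard, Lions and Morel (1993).

We find the exact order of the minimax risk over this whole class, apart from one parameter range specified in Theorem 6, and we attain it with medians of three alone. In the planar problem above, with separated edges, our network achieves $N^{-2/3}$ even under Cauchy noise. No order-preserving filter improves on this rate even for discs. If thin lines are allowed, the best order-preserving rate drops to $N^{-1/2}$, although the unrestricted rate does not change.

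Several ideas have antecedents. Saturation is classical for positive *linear* operators [Korovkin (1960)], and order barriers for monotone difference schemes go back to Godunov (1959). Our lower bounds use a one-sided form of Le Cam's testing method. Our filter is a max–min of local order statistics. It resembles the formula for isotonic regression, the univariate total variation formulas of Chatterjee (2024) and Ghoshal and Chatterjee (2026), and the tournaments of tests of Birgé (2006). Directional medians were combined for the purpose of preserving detail by Nieminen, Heinonen and Neuvo (1987).

Section 2 sets out the model and defines the filter. Section 3 states the bounds, which are combined in Theorem 6. Section 4 interprets them, and Section 5 contains the proofs.

## 2. Image models and median networks

*The true image $T$.* Fix $d\ge2$, $\beta>0$, $\gamma>1$ and an integer $J\ge1$. Write $\|g\|_\alpha\le M$ if the derivatives of $g$ of order less than $\alpha$ are bounded by $M$, and those of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. The class $\mathcal F$ consists of the images $T:\mathbb R^d\to[0,1]$ with the following structure.

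**A1.** There are functions $\varphi_1,\dots,\varphi_J$ with $\|\varphi_k\|_\gamma\le M$ and $|\varphi_k|+|\nabla\varphi_k|\ge1/M$ everywhere.

**A2.** On each of the at most $2^J$ cells determined by the sets $\{\varphi_k>0\}$, $T$ agrees with a function $g:\mathbb R^d\to[0,1]$ satisfying $\|g\|_\beta\le M$.

The constant $M$ is fixed and exceeds a number depending only on $d,\beta,\gamma$. The edges are the zero sets of the $\varphi_k$. For $J=1$ there may be several objects, but their boundaries stay apart. For $J\ge2$ edges may cross, touch or enclose thin sheets.

*The observed data $Y$.* Put $\Lambda=n^{-1}\mathbb Z^d$ and $N=n^d$. The precise form of (1.1) is

$$Y(x)=T(x+U)+\varepsilon_x,\qquad x\in\Lambda\cap[-2,2]^d.$$

The unobserved offset $U$ between scene and grid is uniform on $[0,1/n)^d$ and independent of the errors. Its role is explained in Section 4. To avoid effects of the frame, we measure performance on $\mathscr G_n=\Lambda\cap[-1,1]^d$:

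$$\mathrm{MSE}(\widehat T,T)=|\mathscr G_n|^{-1}\sum_{x\in\mathscr G_n}\mathbb E\{\widehat T(x)-T(x+U)\}^2 .$$

Every estimate is clipped to $[0,1]$ before its error is measured.

*The random noise $\varepsilon$.* Fix $K\ge1$. Our filter requires A3, and the lower bounds require A4.

**A3.** The errors are independent. Their distribution functions satisfy $|F_x(s)-\tfrac12-f_xs|\le Ks^2$ for all $s$, where $K^{-1}\le f_x\le K$ and $|f_x-f_y|\le K|x-y|$.

**A4.** The errors are independent with a common positive density $p$, and $\int p(s+v)^2/p(s)\,ds\le1+Kv^2$ for $0\le v\le1$.

Normal, Laplace and Cauchy errors satisfy both assumptions.

*The rates.* Put $\bar\beta=\min(\beta,2)$ and $\bar\gamma=\min(\gamma,2)$, and define

$$r_N^*=N^{-2\beta/(2\beta+d)}+N^{-\gamma/(\gamma+d-1)},$$

$$r_N=N^{-2\bar\beta/(2\bar\beta+d)}+N^{-\bar\gamma/(\bar\gamma+d-1)}+e_N, \tag{2.1}$$

where

$$e_N=\begin{cases}0,&J=1,\\ N^{-1/2},&J\ge2,\ d=2,\\ (N^{-1}\log N)^{\gamma/(2\gamma+d-2)},&J\ge2,\ d\ge3.\end{cases}$$

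*The median network $\widehat T$.* A *median network* is a fixed acyclic circuit whose inputs are the observations in a moving window and whose gates each return the median of three earlier values. The same circuit is used at every pixel. It uses no arithmetic and no constants, and it is order-preserving.

We define our filter through order statistics and convert it into a median network in Lemma 13. Suppose $\beta,\gamma\le2$. Let $B(r)$ be the closed ball of radius $r$ about 0, and put $h=r_N^{1/(2\beta)}$. If $\beta\le1/2$, we use the running median with window $\Lambda\cap B(h)$.

Now let $\beta>1/2$. Put

$$\tau=N^{-\gamma/(\gamma+d-1)}\ \text{ if }J=1,\qquad \tau=r_N\ \text{ if }J\ge2 .$$

Let $t_i=2^i\tau$, let $I$ be the largest index with $t_I\le h$, and put

$$\ell=\min(t_I,\tau^{1/\gamma}),\qquad\theta=\tau/\ell .$$

Both $2^I$ and $1/\theta$ lie between a positive power of $N$ and $N$. If $J=1$, then $2\beta+d>\gamma+d-1$. In that case $\ell=\tau^{1/\gamma}$ for large $n$, and $h/\ell$ also exceeds a positive power of $N$.

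A *template* is a pair $a=(i,\nu)$. Here $0\le i\le I$ is its *level*, and $\nu$ belongs to a fixed maximal $\theta$-separated set of unit vectors. Its *margin* $\delta_a=\delta_i$ is given by

$$\delta_i=2^{-i/2}/(i+1)\quad(i<I),\qquad\delta_I=0 .$$

For $J\ge2$, its *shape* is

$$S_a=\{y:\ |y\cdot\nu|\le t_i,\ |y|\le\max(\ell,t_i)\}.$$

For $J=1$, put $\rho=\ell N^{2\eta}$ and

$$P_a=\{y:\ |y|\le\rho,\ y\cdot\nu\ge-t_i+H|y|^\gamma\}.$$

Take $S_a=P_a$ if $t_i<\rho$ and $S_a=B(t_i)$ otherwise, so that always $S_a\supseteq P_a$. The constant $H\ge1$ is chosen in Lemma 12. With $\beta_1=\min(\beta,1)$, the constant $\eta\in(0,1/4)$ is taken so small that

$$\rho=o(h),\qquad N^\eta\theta\to0,\qquad\rho^{\beta_1}=o\{(\tau/\rho)^{1/2}/\log N\}. \tag{2.2}$$

The last condition can be met because $\beta_1+1/2>1\ge\gamma/2$. For every $J$, all shapes of level $I$ equal $B(t_I)$.

For templates $a,b$ of levels $i,j$, put $W_{ab}=\Lambda\cap S_a\cap S_b$. When $J\ge2$ and $d=2$, intersect this set also with $B(t_{\max(i,j)})$. If the window has even size, delete one point, the same one from $W_{ab}$ and $W_{ba}$. Symmetric windows have odd size and are unaffected.

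Write $|W_{ab}|=2w+1$. Let $Q_{ab}(x)$ be the order statistic of $\{Y(x+y):y\in W_{ab}\}$ with rank

$$k_{ab}=w+1+[(\delta_b-\delta_a)w],$$

where the brackets denote rounding towards zero. The filter is

$$\widehat T(x)=\operatorname{med}\Big\{\max_a\min_bQ_{ab}(x),\ \ Y(x),\ \ \min_b\max_aQ_{ab}(x)\Big\}. \tag{2.3}$$

It depends on the parameters of $\mathcal F$ but not on the noise distribution.

## 3. Results

Throughout, $n$ is large, and $c,C$ are positive constants depending only on $d,\beta,\gamma,J,M,K$. The estimators in our lower bounds need not be local, continuous or translation invariant.

The first proposition says that an order-preserving estimator can tell $T$ from an image $T'$ that is darker at $x$ only through the pixels where $T>T'$. For its statement, fix the value of $U$ and label pixels by their true positions. Let $R_x(T)$ be the mean square error at pixel $x$.

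**Proposition 1.** *Assume A4. Let $T$ be an image and $T'$ a random image with $T'(x)\le T(x)-\Delta$, where $\Delta>0$. Let $v$ be the vector of values of $(T-T')_+$ at the observed pixels, and let $\tilde v$ be an independent copy. Every order-preserving estimator satisfies*

$$R_x(T)+\mathbb ER_x(T')\ \ge\ \frac{\Delta^2}{8\,\mathbb E\exp(K\langle v,\tilde v\rangle)} .$$

*If $T'\le T$ everywhere, this holds for every estimator.*

Two obstructions follow. The first concerns curvature and is already present in finite-dimensional families.

**Proposition 2.** *Assume A4, and let $\widehat T$ be order-preserving.*

(i) *Its maximal MSE over the members of $\mathcal F$ that are quadratic polynomials on $[-3,3]^d$ is at least $cN^{-4/(4+d)}$.*

(ii) *Its maximal MSE over the indicators of unit balls and of their complements is at least $cN^{-2/(d+1)}$.*

The second concerns thin structures.

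**Proposition 3.** *Assume A4, and let $J\ge2$ and $\gamma>1$. Every order-preserving estimator has maximal MSE at least $ce_N$ over the binary images in $\mathcal F$.*

The filter of Section 2 meets these bounds.

**Proposition 4.** *Assume A3, and let $\beta,\gamma\le2$. The filter of Section 2 is computed by a median network with at most $N^C$ gates, and*

$$\sup_{T\in\mathcal F}\mathrm{MSE}(\widehat T,T)\le Cr_N .$$

For comparison we record the unrestricted rate. It is the classical one [Korostelev and Tsybakov (1993)], and we verify it for the present design.

**Proposition 5.** *Under A4, every estimator has maximal MSE at least $cr_N^*$ over $\mathcal F$. For normal errors, some estimator has maximal MSE $O(r_N^*)$.*

These propositions give our main result.

**Theorem 6.** *Assume A3 and A4. Suppose that $J=1$, or $d=2$, or $\gamma\le2$. Then*

$$\inf_{\widehat T\ \text{order-preserving}}\ \sup_{T\in\mathcal F}\mathrm{MSE}(\widehat T,T)\ \asymp\ \inf_{\widehat T\ \text{median network}}\ \sup_{T\in\mathcal F}\mathrm{MSE}(\widehat T,T)\ \asymp\ r_N .$$

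*The rate is attained by a network of polynomial size. The upper bound needs only A3. The lower bound needs only A4, and it also holds in the remaining case $J\ge2$, $d\ge3$, $\gamma>2$.*

**Corollary 7.** *Let $d=2$ and $\beta=\gamma=\alpha>1$, and let the errors be normal. The minimax rates are as follows.*

| Images | All estimators | Order-preserving estimators, and median networks |
|---|---|---|
| $J=1$, $\alpha\le2$ | $N^{-\alpha/(\alpha+1)}$ | $N^{-\alpha/(\alpha+1)}$ |
| $J=1$, $\alpha>2$ | $N^{-\alpha/(\alpha+1)}$ | $N^{-2/3}$ |
| $J\ge2$ | $N^{-\alpha/(\alpha+1)}$ | $N^{-1/2}$ |

## 4. Discussion and examples

**Example 1** (A single ball). Suppose the errors are symmetric and satisfy A4. Consider an order-preserving moving-window filter of radius at most 1 that commutes with reflection of the window through its centre and with $Y\mapsto1-Y$. The two images compared in the proof of Proposition 2(ii) then have equal risk at $x$. This risk depends only on the position of $x$ relative to the centre of the ball. Averaging over $U$ therefore gives MSE at least $cN^{-2/(d+1)}$ for the single unit ball centred at 0. Tuning such a filter with knowledge of the true image does not remove the barrier.

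**Example 2** (Thin lines). A white line on black and a black line on white, each of width comparable to a pixel, can cross in a single pixel. The two images are easy to distinguish. However, the first exceeds the second at that pixel only, so an order-preserving filter errs there for one of them with probability bounded away from zero. The familiar loss of thin lines under median filtering is thus a consequence of order preservation itself.

*Dependence of the optimal rate on dimension.* Let $\beta=\gamma=2$. With separated edges the optimal order-preserving rate is $N^{-2/(d+1)}$, which is also the unrestricted rate. With close edges it is $N^{-1/2}$ for $d=2$ and $(N^{-1}\log N)^{2/(d+2)}$ for $d\ge3$.

For $d\ge3$, two sheets meet along a set of positive dimension, but small bends let this set avoid the grid outside a small cube. The freedom to choose its orientation produces the logarithm.

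The term $N^{-2/d}$, which changes the bound of Koch (1996) at $d=4$, is absent here because we estimate at the pixels themselves. By Proposition 2(i), Koch's other rate, $N^{-4/(4+d)}$, cannot be improved by any order-preserving method, however smooth the image.

*Dependence on the position of the grid.* If $U=0$, an edge can run along a coordinate hyperplane of pixels. Perturbations of size $n^{-\gamma}$ then switch each of those pixels separately. All estimators have worst-case error at least $c/n$, and finer distinctions between them disappear. The random offset removes this coincidence.

Our lower bounds hold for every fixed offset. For $J=1$ and $U=0$, the proof of Proposition 4 gives $C(r_N+1/n)$. This is because at most $CN(t+1/n)$ pixels satisfy $|\varphi_1|\le t$, and $\sum\delta_i^2$ is bounded.

*What remains open.* For $J\ge2$, $d\ge3$ and $\gamma>2$, we have the lower bound (2.1) but only the upper bound obtained by setting $\gamma=2$. We have not treated adaptation to unknown $\beta,\gamma$, and we have not tried to make the network small enough for practical use.

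## 5. Proofs

We use two consequences of A1 and the implicit function theorem. First,

$$\operatorname{vol}\{z\in[-3,3]^d:|\varphi_k(z)|\le t\}\le Ct. \tag{5.1}$$

Second, there is a constant $r_0>0$ with the following property. Every ball of radius $2r_0$ has orthonormal coordinates $(z',z_d)$ in which each $\varphi_k$ either has no zero in the ball, or has there the sign of

$$\pm\{z_d-u_k(z')\},\qquad\|u_k\|_\gamma\le C. \tag{5.2}$$

Indeed, for any $J$ unit normals there is a unit vector whose inner product with each is at least $c$ in modulus.

**Proof of Proposition 1.** Let $E=\{\widehat T(x)\ge T(x)-\Delta/2\}$. Since $T-v\le T'$, order preservation gives $\mathbb P_{T'}(E)\ge\mathbb P_{T-v}(E)$. If $T'\le T$, equality holds for any estimator. Let $Z$ be the density of the mixture of the laws $\mathbb P_{T-v}$ with respect to $\mathbb P_T$. Then

$$R_x(T)+\mathbb ER_x(T')\ge\tfrac14\Delta^2\{\mathbb P_T(E^c)+\mathbb E_T(Z1_E)\}\ge\tfrac14\Delta^2\,\mathbb E_T\min(1,Z).$$

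By the Cauchy–Schwarz inequality,

$$1=(\mathbb E_TZ)^2\le\mathbb E_T\min(1,Z)\;\mathbb E_T\{Z\max(1,Z)\}\le2\,\mathbb E_T\min(1,Z)\;\mathbb E_TZ^2 .$$

By A4, the ratios $p(\varepsilon+s)/p(\varepsilon)$ and $p(\varepsilon+s')/p(\varepsilon)$ have mean 1 and covariance at most $Kss'$. Multiplying over the pixels gives $\mathbb E_TZ^2\le\mathbb E\exp(K\langle v,\tilde v\rangle)$. $\square$

In the lower bounds below we condition on $U$ and bound the average of $R_x$ under a prior that depends on neither $x$ nor $U$. The pixels entering the loss lie in $[-2,2]^d$, and the observed pixels lie in $[-3,3]^d$. If $\nu$ is uniform on the unit sphere or on $[1,2]^d$, then $\mathbb P(|\nu\cdot y|\le t)\le Ct/|y|$. Hence

$$\mathbb E\,\big|\{y\in\Lambda\setminus\{0\}:|y|\le r,\ |\nu\cdot y|\le t\}\big|\le CNtr^{d-1}. \tag{5.3}$$

**Proof of Proposition 2.** (i) On $[-3,3]^d$ consider the functions

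$$\tfrac12+s+q\cdot y\pm\kappa|y|^2,\qquad|s|,|q|_\infty\le10d\kappa .$$

For a small constant $\kappa$, a smooth cutoff extends them to members of $\mathcal F$. Give the sign and $(s,q)$ the uniform prior, and put $\Delta=N^{-2/(4+d)}$.

Suppose $T$ has the minus sign and $|s|,|q|_\infty\le\kappa$. Then $T'(y)=T(y)-\Delta+2\kappa|y-x|^2$ belongs to the family, with the plus sign, and its parameters are a fixed translate of $(s,q)$. Moreover $|v|^2\le C\Delta^2N\Delta^{d/2}=C$. Integrating Proposition 1 shows that the prior mean of $R_x$ is at least $c\Delta^2$.

(ii) The open unit ball with centre $z$ is described by $\varphi(y)=\tanh(1-|y-z|^2)$, which satisfies A1. Take $z$ uniform on $[-3,3]^d$, and choose the ball or its complement with equal probability. Put $t=N^{-2/(d+1)}$.

If $1-t<|x-z|<1$, let $T$ indicate the ball with centre $z$, and let $T'$ indicate the complement of the ball with centre $2x-z$. Then $T(x)-T'(x)=1$, and $T(x+y)>T'(x+y)$ forces

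$$|y|^2+2|y\cdot(x-z)|\le2t .$$

By (5.3) and Markov's inequality, $|v|^2\le C$ for at least half of these centres $z$. They have prior probability at least $ct$, and $z\mapsto2x-z$ preserves volume. Proposition 1 gives the bound $ct$. $\square$

The proof of Proposition 3 requires an elementary count.

**Lemma 8.** *Let $d\ge3$ and let $n_1,n_2$ be positive integers. At most $C(n_1n_2)^{d-1}$ pairs of nonzero vectors $q,z\in\mathbb Z^d$ satisfy $|q|_\infty\le n_1$, $|z|_\infty\le n_2$ and $q\cdot z=0$.*

**Proof.** By symmetry assume $n_2\le n_1$. Fix a primitive $z$, with $\zeta=|z|_\infty=|z_d|$, say. For each integer $0\le m\le n_1\zeta$ there is an integer vector $q_m$ with $q_m\cdot z=m$. Adding multiples of the vectors $z_de_i-z_ie_d$ makes its first $d-1$ coordinates at most $\zeta$ in modulus. The last coordinate is then at most $dn_1$ in modulus.

The translates by the $q_m$ of the set $\{q:|q|_\infty\le n_1,\ q\cdot z=0\}$ are disjoint and lie in a cube of side $Cn_1$. So this set has at most $Cn_1^{d-1}/\zeta$ elements. Each primitive $z$ has at most $n_2/\zeta$ admissible positive multiples. The total is at most $Cn_1^{d-1}n_2\sum_{\zeta\le n_2}\zeta^{d-3}$, which gives the claim. $\square$

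**Proof of Proposition 3.** For $d=2$ put $t=1/(100n)$ and $n_1=1$. For $d\ge3$ put

$$t=(\kappa N^{-1}\log N)^{\gamma/(2\gamma+d-2)},\qquad n_1=\lfloor1/(nt)\rfloor,$$

with a small constant $\kappa$ to be chosen. In this case $(\gamma-1)(d-2)>0$, so $n_1\ge N^c$ for large $n$, with $c$ independent of $\kappa$.

Tile $\mathbb R^d$ by cubes of side $r=t^{1/\gamma}$. In cube $k$ place a rescaled copy $g_k$ of a fixed smooth bump with values in $[0,1]$, equal to 1 on the concentric cube of half the side. Call that smaller cube the core. Since $nr\to\infty$, a fixed fraction of the pixels lie in cores. Put

$$\varphi(y)=\nu\cdot y-s+3t\sum_k\omega_kg_k(y), \tag{5.4}$$

and let $\nu\in[1,7]^d$, $s\in[-20d,20d]$ and $\omega_k\in\{0,1\}$ be independent and uniform.

We have $\|\nabla\varphi\|_{\gamma-1}\le C$, and $|\nabla\varphi|\ge1$ because $t/r\to0$. Thus $\tanh(t\pm\varphi)$ satisfy A1. The images $1\{|\varphi|<t\}$ and $1\{|\varphi|\ge t\}$ belong to $\mathcal F$, and the prior chooses between them with equal probability.

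Fix a pixel $x$ in the core of cube $k$. The event

$$\nu\in[1,2]^d,\qquad\omega_k=1,\qquad0<\varphi(x)<t \tag{5.5}$$

has probability at least $ct$, and conditionally on it $\nu$ is uniform on $[1,2]^d$. On this event define, for $q\in\{1,\dots,n_1\}^d$,

$$\varphi^{(q)}(x+y)=\varphi(x+y)+5tn\,q\cdot y+3t\{1-g_k(x+y)\}.$$

This function has the form (5.4), with parameters $\nu+5tnq$, $s+5tn\,q\cdot x-3t$ and $\omega_k=0$. For each $q$, the change of parameters is injective, stays in the parameter set and preserves prior measure.

Put $T=1\{|\varphi|<t\}$ and $T_q'=1\{|\varphi^{(q)}|\ge t\}$. Then $T(x)=1$ and $T'_q(x)=0$. If $T>T_q'$ at a pixel $x+y$, then

$$\big|5n\,q\cdot y+3\{1-g_k(x+y)\}\big|<2 .$$

Since $n\,q\cdot y$ is an integer, this forces $q\cdot y=0$ and $g_k(x+y)>0$. Consequently $y=0$ or $y$ belongs to

$$Z(\nu,q)=\{y\in\Lambda\setminus\{0\}:|y|_\infty\le r,\ |\nu\cdot y|\le5t,\ q\cdot y=0\}.$$

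We claim that, for at least half of the $\nu\in[1,2]^d$,

$$R_x(T)+2n_1^{-d}\sum_qR_x(T'_q)\ge c. \tag{5.6}$$

If $d=2$, then $q=(1,1)$, and $Z(\nu,q)$ is empty whenever $|\nu_1-\nu_2|>1/20$. So (5.6) follows from Proposition 1.

If $d\ge3$, apply Lemma 8 on dyadic ranges of $n|y|_\infty$. For uniform $\nu$ and $q$ this gives

$$\mathbb E|Z(\nu,q)|\le Cn_1^{-d}\sum_{1\le 2^j\le2nr}(n_12^j)^{d-1}\frac{nt}{2^j}\le C_0Nt^2r^{d-2}=\mu,$$

where $\mu=C_0\kappa\log N$ and $C_0$ does not depend on $\kappa$. Apply Markov's inequality twice. For at least half of the $\nu$, the set $G=\{q:|Z(\nu,q)|\le4\mu\}$ contains at least half of the $q$.

For such a $\nu$, draw $q,\tilde q$ independently and uniformly from $G$. A fixed $y\ne0$ is orthogonal to $\tilde q$ with probability at most $2/n_1$. So $Z(\nu,q)$ and $Z(\nu,\tilde q)$ meet with probability at most $8\mu/n_1$, and

$$\mathbb E\exp(K\langle v,\tilde v\rangle)\le e^K\big(1+8\mu e^{4K\mu}/n_1\big).$$

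This is bounded if $\kappa$ is small, and Proposition 1 yields (5.6).

Integrating (5.6) over the event (5.5), restricted to these $\nu$, shows that the prior mean of $R_x$ is at least $ct$. Averaging over $x$ completes the proof. $\square$

We turn to Proposition 4, which rests on five lemmas. In Lemmas 10–12 we assume $\beta>1/2$. The windows may be much thinner than a pixel, so we first need lattice counts that hold in every direction. Part (i) below is van der Corput's form of Minkowski's theorem.

**Lemma 9.** *Let $L$ be compact, convex and symmetric about 0, with $V=N\operatorname{vol}(L)>0$.*

(i) $|L\cap\Lambda|\ge2^{-d}V$.

(ii) *Suppose $V\ge c_0$. If a set $E$ contains at least half the points of $L\cap\Lambda$ and also a translate of $\lambda L$, where $\lambda\ge1$, then $|E\cap\Lambda|\ge c(c_0,d)\lambda^{1/2}$.*

**Proof.** Put $m=|L\cap\Lambda|$ and $\mu=2^dm/V$. Give the torus $\mathbb R^d/\Lambda$ the uniform probability measure and the metric induced by the norm with unit ball $L$. Projection to the torus is at most $m$-to-one on $L/2$. So every ball of radius $1/2$ has measure at least $1/\mu$. This proves (i).

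The torus is connected, and balls of radius $1/2$ centred at distances $0,2,4,\dots$ from the origin are disjoint. There can be at most $\mu$ of them, so every point is within $2\mu$ of the origin. Equivalently, every translate of $2\mu L$ meets $\Lambda$.

A translate of $\lambda L$ contains $\lfloor\lambda/(3\mu)\rfloor$ disjoint translates of $2\mu L$, placed along a line. Hence $|E\cap\Lambda|\ge\max\{m/2,\lfloor\lambda/(3\mu)\rfloor\}$. Since $\mu\le2^dm/c_0$, part (ii) follows. $\square$

For a template $a$, put

$$\Sigma(a)=\sum_b\exp\{-(\delta_a+\delta_b)^2|W_{ab}|/16\}.$$

Templates $b$ with the same level and the same window $W_{ab}$ are counted once, since they give the same order statistics. If $a$ has level $I$, the templates $b$ of level $I$ are omitted.

**Lemma 10.** *There is a constant $i_0$ such that, for every $p>0$, each template $a$ of level $l\ge i_0$ satisfies $\Sigma(a)\le C_p2^{-pl}$.*

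**Proof.** List the two templates of a pair as $(i,\nu)$ and $(j,\nu')$, with $i\le j$ and $i<I$. Let $S,S'$ be their shapes and $W$ their window. The sum of their margins is at least $\delta_i$, and $j\ge l$.

*The case $J=1$.* Here $N\tau\ell^{d-1}=1$. Let $k$ be the least nonnegative integer with $\zeta:=|\nu+\nu'|\le2^k\theta$. Put $m=\max(j,k)$, so that $2^m\le N$. We show that

$$|W|\ge c\,2^{i+\eta^2m/4}. \tag{5.7}$$

As $W$ is nonempty, we may assume that $m$ exceeds a large constant. If $t_i\ge\rho$, Lemma 9(i) gives $|W|\ge cNt_i^d\ge c2^iN^{2\eta}$, which suffices. So let $t_i<\rho$.

Suppose that

$$|y|\le\rho,\qquad|y\cdot\nu|\le t_i/2,\qquad H|y|^\gamma\le t_i/2. \tag{5.8}$$

Then both of $\pm y$ lie in $S$, and one with nonnegative inner product with $\nu'$ lies in $S'$. Thus $S\cap S'$ contains at least half the lattice points of any symmetric set satisfying (5.8). Put $c_1=(2H)^{-1/\gamma}$.

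If $i\ge\eta m/4$, use the set

$$\{y:|y\cdot\nu|\le t_i/2,\ |y|\le\max(c_12^{\eta i}\ell,t_i)\}.$$

It satisfies (5.8) and has volume at least $c2^{i+\eta i}/N$. Lemma 9(i) gives (5.7).

If $i<\eta m/4$, put $\lambda=2^{\eta m}$ and

$$L=\{y:|y\cdot\nu|\le\tau/2,\ |y|\le c_1\ell\}.$$

This set satisfies (5.8), and $N\operatorname{vol}(L)\ge c$. Since $\lambda^{1/2}\ge2^{i+\eta m/4}$, Lemma 9(ii) reduces (5.7) to finding $z$ with $z+\lambda L\subseteq S\cap S'$. Every $w\in\lambda L$ satisfies

$$|w|\le\lambda\ell,\qquad|w\cdot\nu|\le\lambda\tau,\qquad|w\cdot\nu'|\le\lambda\tau+\lambda\ell\zeta .$$

Suppose first that $k>m/2$, so that $\zeta>2^{k-1}\theta$. Take $z=8\lambda\ell(\nu+\nu')/\zeta$, for which $z\cdot\nu=z\cdot\nu'=4\lambda\ell\zeta$. For $y=z+w$ we have $|y|\le9\lambda\ell\le\rho$. For large $m$,

$$\min(y\cdot\nu,y\cdot\nu')\ge2\lambda\ell\zeta\ge2^k\lambda\tau\ge H(9\lambda)^\gamma\tau\ge H|y|^\gamma .$$

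Hence $y\in S\cap S'$.

Suppose next that $k\le m/2$, so that $j=m$. Take $z=5H\lambda^2\tau\nu$. By (2.2), $|z|\le\lambda\ell$. Then $y=z+w$ satisfies $|y|\le2\lambda\ell\le\rho$ and $H|y|^\gamma\le4H\lambda^2\tau\le y\cdot\nu$. For large $m$, also

$$H|y|^\gamma-y\cdot\nu'\le(9H\lambda^2+\lambda+\lambda2^k)\tau\le2^m\tau=t_j .$$

Again $y\in S\cap S'$, and (5.7) is proved.

It follows that $\delta_i^2|W|\ge c2^{\eta^2m/4}/(m+1)^2$. For fixed $a$, at most $C(m+1)2^{m(d-1)}$ templates $b$ produce a given $m$. Summing over $m\ge l$ proves the lemma for $J=1$.

*The case $J\ge2$.* We first check that

$$N\tau^2\ge1\quad(d=2),\qquad N\tau^2\ell^{d-2}\ge c\log N\quad(d\ge3). \tag{5.9}$$

The first bound follows from $\tau\ge e_N$. So does the second when $2\beta\ge\gamma$, since then $\ell\asymp\tau^{1/\gamma}$. If $2\beta<\gamma$, then $\beta<1$ and $\ell\asymp h$. As $Nh^d\tau\ge1$, we obtain $N\tau^2h^{d-2}\ge h^{2\beta-2}$, which exceeds a positive power of $N$.

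If $t_j>\ell$, then $S'=B(t_j)\supseteq S$. By Lemma 9(i) and (5.9), $|W|\ge cNt_i\ell^{d-1}\ge c2^i/\theta$. Hence $\delta_i^2|W|\ge N^c$. There are at most $N^C$ templates and $2^l\le N$, so these pairs satisfy the required bound.

Let $t_j\le\ell$ and $d\ge3$. Choose orthonormal coordinates with first axis $\nu$ and with $\nu'$ in the span of the first two axes. Then $S\cap S'$ contains the centred box with half-sides $t_i/d,\ t_j/d,\ \ell/d,\dots,\ell/d$. Lemma 9(i) and (5.9) give

$$\delta_i^2|W|\ge c\,2^j(j+1)^{-2}\log N .$$

For large $i_0$ this outweighs the $N^C$ templates and gives the required decay in $l$.

Finally let $t_j\le\ell$ and $d=2$. Here $W=\Lambda\cap\{|y\cdot\nu|\le t_i,\ |y|\le t_j\}$, so

$$\delta_i^2|W|\ge cN\tau^2\,2^j(j+1)^{-2}.$$

As $\nu$ turns, each lattice point enters or leaves this set at no more than four angles. So there are at most $CN\tau^24^j$ distinct windows for given $i,j$. Since $N\tau^2\ge1$, summing over $i\le j$ and $j\ge l$ finishes the proof. $\square$

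Say that a template $a$ *fits at $z$* if $z+S_a$ lies in a single cell of $T$.

**Lemma 11.** *Assume A3. If $a$ fits at $z$ then, conditionally on $x+U=z$,*

$$\mathbb E\{\widehat T(x)-T(z)\}^2\le C(r_N+\delta_a^2).$$

**Proof.** A max–min never exceeds the corresponding min–max. Hence, before clipping, (2.3) satisfies

$$\min_bQ_{ab}(x)\le\widehat T(x)\le\max_bQ_{ba}(x). \tag{5.10}$$

Fix $b$, and put $W=W_{ab}$ and $\Delta_y=T(z+y)-T(z)$. Define

$$\bar F(s)=|W|^{-1}\sum_{y\in W}F_{x+y}(s-\Delta_y).$$

As $a$ fits, $|\Delta_y|\le C|y|^{\beta_1}$ on $W$. If $W$ is symmetric, linear terms cancel, and the average of $\Delta_y$ is $O(h^\beta)$. The averages of $f_{x+y}\Delta_y$ and $\Delta_y^2$ are then also $O(h^\beta)=O(r_N^{1/2})$.

If $W$ is not symmetric, then $J=1$ and the lower level $i$ of the pair has $t_i<\rho$. These averages are now $O(\rho^{\beta_1})$, which is $o(\delta_i)$ by (2.2).

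In both cases A3 gives, for $0\le s\le s_0=1/(4K^2)$,

$$\min\{\bar F(s)-\tfrac12,\ \tfrac12-\bar F(-s)\}\ge\frac{s}{2K}-C_1r_N^{1/2}-\frac{\delta_a+\delta_b}{4}.$$

For $u\ge0$, put

$$s=2K(C_1r_N^{1/2}+\delta_a+u),\qquad D=u+(\delta_a+\delta_b)/4,$$

and suppose $s\le s_0$. The rank $k_{ab}$ is within 2 of $|W|(1+\delta_b-\delta_a)/2$. Therefore each of the events $Q_{ab}\le T(z)-s$ and $Q_{ba}>T(z)+s$ requires a sum of $|W|$ independent indicators to deviate from its mean by at least $|W|D-2$. By Hoeffding's inequality, each has probability at most

$$\exp\{-2(|W|D-2)_+^2/|W|\}\le e^8\exp(-|W|D^2). \tag{5.11}$$

Let $a$ have level $l<I$, and take $u=0$. If $l<i_0$ or $s>s_0$, the lemma is trivial, because the error is at most 1. Otherwise (5.10), (5.11) and Lemma 10 bound the mean square error by $s^2+C\Sigma(a)\le C(r_N+\delta_a^2)$.

Let $a$ have level $I$. The window omitted from $\Sigma(a)$ is $\Lambda\cap B(t_I)$, which has at least $cNh^d\ge c/r_N$ points. Lemma 10 with large $p$ gives $\Sigma(a)\le Cr_N$. Thus, while $s\le s_0$,

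$$\mathbb P\{|\widehat T(x)-T(z)|>s\}\le Ce^{-cu^2/r_N}+Cr_N .$$

Integrating this tail, and using again that the error is at most 1, gives the result. $\square$

**Lemma 12.** *For a suitable constant $H$, the set $V_i$ of points of $[-2,2]^d$ at which no template of level $i$ fits has volume at most $Ct_i$.*

**Proof.** When the shapes are the ball $B(t_i)$, this follows from (5.1). We treat the other levels.

Let $J=1$, and write $\varphi=\varphi_1$. If $\varphi$ has no zero within distance $\rho$ of $z$, every template of level $i$ fits. Otherwise $|\varphi(z)|\le C\rho$, and so $|\nabla\varphi(z)|\ge1/(2M)$. By symmetry suppose $\varphi(z)>0$.

Choose $\nu$ within $\theta=\ell^{\gamma-1}$ of $\nabla\varphi(z)/|\nabla\varphi(z)|$, and note that $\theta|y|\le\tau+|y|^\gamma$. For a constant $H=H(d,M)$, Taylor's theorem gives, for $y\in P_a$,

$$\frac{\varphi(z+y)}{|\nabla\varphi(z)|}\ge\frac{\varphi(z)}{|\nabla\varphi(z)|}+y\cdot\nu-\tau-H|y|^\gamma\ge\frac{\varphi(z)}{|\nabla\varphi(z)|}-2t_i .$$

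Thus $V_i\subseteq\{|\varphi|\le Ct_i\}$, and (5.1) applies.

Let $J\ge2$. It suffices to work in one ball of radius $r_0$, using the graphs (5.2) in the concentric ball of twice the radius. Put $D_k=|z_d-u_k(z')|$, and let $k$ minimize $D_k$. Choose $\nu$ within $\theta$ of the normal to graph $k$ above $z'$.

For any graph $l$, put $w=u_l-u_k$. Since $\theta\ell\le t_i$ and $\ell^\gamma\le t_i$, moving $z$ by a vector of $S_a$ changes $z_d-u_l(z')$ by at most $C_2t_i+\ell|\nabla w(z')|$. If the template does not fit, $D_l$ is at most this quantity for some $l$. Then either $D_l\le2C_2t_i$, which accounts for volume $Ct_i$, or

$$D_k\le D_l\le2\ell|\nabla w(z')|,\qquad|w(z')|\le4\ell|\nabla w(z')| .$$

After integrating over $z_d$, it remains to prove, for each pair $k,l$, that

$$\int\ell|\nabla w|\;1\{|w|\le4\ell|\nabla w|\}\,dz'\le C\ell^\gamma, \tag{5.12}$$

where the integral is over the projection of the ball.

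We use a finite-difference form of Kato's inequality. Put $s=8\sqrt d\,\ell$, and let $e$ be a coordinate vector. Taylor's theorem and the identity $|A+B|+|A-B|=2\max(|A|,|B|)$ give

$$|w(z'+se)|+|w(z'-se)|-2|w(z')|\ge2\{s|\partial_ew(z')|-|w(z')|\}_+-Cs^\gamma .$$

Integrate against a fixed nonnegative smooth cutoff equal to 1 on the projection. Transferring the second difference to the cutoff shows that the left side contributes $O(s^2)$. Hence $\int(s|\partial_ew|-|w|)_+\le C\ell^\gamma$. On the set in (5.12), some coordinate satisfies $s|\partial_ew|-|w|\ge4\ell|\nabla w|$. Summing over the coordinates proves (5.12). $\square$

The qualitative content of the last lemma goes back to Post (1941). We include the argument for its size bound and claim no novelty for it.

**Lemma 13.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be odd and computed by $g$ binary minimum and maximum gates. Then $\Phi$ is computed by at most $m(g+1)$ medians of three.*

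**Proof.** All these gates commute with thresholding, so it suffices to consider $y\in\{-1,1\}^m$. Replace each minimum by a median with an extra input $u$, and each maximum by a median with an extra input $v$. The resulting circuit $G(u,v,y)$ is odd, and $G(-1,1,y)=\Phi(y)$. Since $\Phi$ is odd, also $G(1,-1,y)=\Phi(y)$.

Put $z_1=y_1$ and

$$z_k=\operatorname{med}\{z_{k-1},\ y_k,\ G(z_{k-1},y_k,y)\}.$$

If $y_k=z_{k-1}$, then $z_k=z_{k-1}$. Otherwise $z_k=\Phi(y)$. So $z_m=\Phi(y)$ for nonconstant $y$, and for constant $y$ both sides equal $y_1$. $\square$

**Proof of Proposition 4.** Let $\beta>1/2$. If $x$ is uniform on $\mathscr G_n$, then $z=x+U$ has a bounded density on $[-2,2]^d$. Apply Lemma 11 to a fitting template of the highest possible level. If that level is $i<I$, then $z\in V_{i+1}$. If no template fits, then $z\in V_0$. By Lemma 12,

$$\mathrm{MSE}(\widehat T,T)\le C\Big(r_N+t_0+\sum_{i<I}t_{i+1}\delta_i^2\Big)\le C\Big(r_N+\tau\sum_{i\ge0}(i+1)^{-2}\Big)\le Cr_N .$$

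Let $\beta\le1/2$. The calculation of Lemma 11, with the single shape $B(h)$ and margin 0, gives error $Cr_N$ wherever this ball fits. By (5.1), the remaining points have volume at most $Ch\le Cr_N$.

There are polynomially many templates, and order statistics can be computed by sorting with minimum and maximum gates. Since $k_{ab}+k_{ba}=|W_{ab}|+1$, replacing $Y$ by $-Y$ turns $Q_{ab}$ into $-Q_{ba}$. This exchanges the two outer entries of (2.3) and reverses their signs. So the filter is odd, as is the running median, and Lemma 13 applies. $\square$

**Proof of Proposition 5.** Use the bumps $g_k$ on cubes of side $r=N^{-1/(2\beta+d)}$, and let $T=r^\beta\sum\omega_kg_k$. For $x$ in core $k$ and $\omega_k=1$, obtain $T'$ by setting $\omega_k=0$. Then $T'\le T$ and $|v|^2\le C$. Proposition 1 gives the lower bound $cr^{2\beta}$ for every estimator.

Next take $t=N^{-\gamma/(\gamma+d-1)}$ and $r=t^{1/\gamma}$, and let $T=1\{\varphi>0\}$ with $\varphi$ as in (5.4). On the event (5.5), setting $\omega_k=0$ gives $T'\le T$ with $T(x)-T'(x)=1$. The images differ at $x+y$ only if $|y|_\infty\le r$ and $|\nu\cdot y|\le6t$. By (5.3), $|v|^2\le C$ with conditional probability at least $1/2$. Proposition 1 gives the lower bound $ct$.

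For the upper bound we use two standard facts.

- A Hölder ball of order $\alpha$ on a cube in $\mathbb R^k$ has a uniform $\epsilon$-net of logarithmic size at most $C\epsilon^{-k/\alpha}$ [Kolmogorov and Tikhomirov (1959)].
- Under normal errors of variance $\sigma^2$, least squares over $m$ candidate vectors has expected squared error at most a constant times the sum of the smallest squared approximation error and $\sigma^2\log(2m)$ [see Massart (2007)].

Keep the last value of $t$, and put $\Delta=N^{-\beta/(2\beta+d)}$. Partition $[-2,2]^d$ into a bounded number of small cubes, in each of which every edge is absent or is a graph in some coordinate direction. Approximate the graphs within $t$ and the smooth pieces within $\Delta$. This produces a family of candidate images of logarithmic size

$$C\{t^{-(d-1)/\gamma}+\Delta^{-d/\beta}\}\le CNr_N^* .$$

Since $\mathcal F$ is translation invariant, some candidate is within $\Delta$ of $T(\cdot+U)$, except where $|\varphi_k(\cdot+U)|\le Ct$ for some $k$. By (5.1), the expected fraction of such pixels is at most $Ct$. Least squares therefore has MSE $O(r_N^*)$. $\square$

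**Proof of Theorem 6.** The first term of (2.1) is a lower bound by Proposition 5 when $\beta\le2$, and by Proposition 2(i) otherwise. The second is a lower bound by Proposition 5 when $\gamma\le2$, and by Proposition 2(ii) otherwise. The third is a lower bound by Proposition 3.

For the upper bound, $\mathcal F$ is contained in the class with parameters $\bar\beta,\bar\gamma$ and a larger $M$. Under the hypothesis of the theorem, this replacement leaves $r_N$ unchanged. Proposition 4 then supplies the required median network, which is order-preserving. Corollary 7 follows by substitution, with Proposition 5 giving the unrestricted rates. $\square$
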